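# Trading Expansion Rounds for Hash Sharing in Anonymous Social Visibility Maximization: A Tight Quadratic Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—A user of an online social network (OSN) can enlarge her audience by recruiting $m$ new followers. Zheng, Xie and Lui showed how to choose them from hashed sketches of the candidates' audiences. Their algorithm expands the audience in $m$ rounds, and up to $m$ candidates share each hash function. This paper determines how far these two quantities can be reduced together. Suppose that links are made in $R$ batches, and that each ideal secret hash function is shared by at most $t$ candidates. For networks of unrestricted size, and with unlimited queries and computation, we prove that the best approximation ratio is $\Theta(\min\{1,(Rt)^2/m\})$ for every $t\ge2$, and $\Theta(\min\{1,R/m\})$ for $t=1$. The main ingredient is a hard network that hides the good candidates behind $R$ layers of decoys at a total cost of only $O(R^2t^2)$ audiences. It has $m^{3R+1}$ candidates, and we show that exponential growth in $R$ is unavoidable up to logarithmic factors in the exponent. The matching algorithm is deterministic, uses exact overlap counts, and runs in polynomial time for fixed $t$. With $t=2$, it comes within any fixed margin of the ratio $1-1/e$ in $O(\sqrt m)$ batches.**

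***Index Terms*—Approximate inclusion-exclusion, KMV sketch, lower bounds, maximum coverage, social visibility.**

## I. Introduction

A visibility service for an OSN receives an order from a *requester* and recruits $m$ new followers for her. Each recruit brings along an audience, so the service should look for recruits whose audiences are large and overlap little. However, the candidates do not want to disclose who is in their audiences.

Zheng, Xie and Lui [1] formalized this task as the VisMAX-A problem. In their algorithm AdaExp, a server compares audiences through k-minimum values (KMV) sketches [2], with a fresh hash function for every comparison. AdaExp attains the ratio $1-1/e$ up to an additive error. It draws on two sources of information about overlaps, and each has a price.

The first source is *hash sharing*. If $t$ candidates use the same hash function, the server learns how their audiences overlap. It also sees a $t$-bit membership record for each sampled person. The second source is *linking*. Once a link is made, the requester sees her enlarged audience and the remaining candidates can be compared with it. But each link uses up part of the quota, and the service must wait for one batch of links to be accepted before it plans the next.

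Either source alone suffices for greedy selection. One can share each hash function among $m$ candidates and link once, or query one candidate at a time and link $m$ times. Two examples show what can happen between these extremes.

*Example 1:* Let $t=1$. All candidates have audiences of equal size. Most are decoys with one common audience, and a hidden minority have other audiences. The first batch very likely contains only decoys. It exposes all of them, but it gains just one audience. If the minority has the same structure, and so on, then $R$ batches gain about $R$ audiences.

*Example 2:* Let $t=2$. The decoys of Example 1 are now recognized at once. To fool pair queries, the good candidates must be given overlaps as well, and these accumulate from layer to layer. An overlap cannot exceed an audience, so each of $R$ layers can afford a fraction of about $1/R$. But a crowd of decoys with such small overlaps covers about $R$ audiences. This rough calculation suggests a total gain of $R^2$.

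These examples raise two questions. *(1) What ratio can $R$ batches achieve when only $t$ candidates share a hash function? (2) How small can $R$ and $t$ be if the ratio $1-1/e$ is to be nearly preserved?* We answer both in the ideal-hash model of Section II, as follows.

- We construct networks with $m^{3R+1}$ candidates on which no protocol has a ratio above $400(Rt)^2/m$. This holds with unlimited queries and computation, and even if the audiences of linked candidates are disclosed in full. For $t=1$ the bound is $(R+2)/m$.
- For $t\ge 2$, we design an algorithm that uses exact overlap counts and has ratio $1-1/e-O\big(\sqrt m/(Rt)+\sqrt{\ln(2R)/R}\big)$. It yields a ratio that matches the lower bound up to an absolute constant, for all $m$, $R$ and $t\ge2$.
- We show that $O(\log N\log m)$ batches give a constant ratio when there are $N$ candidates. The hard networks therefore have to be large.

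For a single batch, the quantity $t^2/m$ is familiar from approximate inclusion-exclusion [3]. The main point of this paper is the dependence on $R$. Adding up $R$ one-batch guarantees would suggest $Rt^2/m$, and the truth is larger by a factor of $R$.

Section II defines the model, Section III gives the lower bound, and Section IV gives the algorithm. Section V combines them. Sections VI and VII discuss earlier work and conclude. All proofs are in the supplement at the end.

## II. Model & Problem Formulation

### A. The Visibility Model

We use the model of [1]. An OSN is a directed graph with edge lengths. The visible set $\mathcal V(x,\tau)$ consists of the users who have a path of length at most $\tau$ to $x$, and we count $x$ itself. The requester $r$ may obtain links of length $D(\bar w)$ from at most $m$ available users, whom we call *candidates*.

The *audience* of candidate $x$ is $A_x=\mathcal V(x,\tau-D(\bar w))$. By [1, Lemma 1], linking a set $\mathcal M$ gains

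$$\Delta(\mathcal M)=\Big|\bigcup_{x\in\mathcal M}A_x\setminus\mathcal V(r,\tau)\Big|.$$

Let $\mathrm{OPT}$ be the maximum of $\Delta(\mathcal M)$ over $|\mathcal M|\le m$.

A user is *covered* if she is in the current visible set of $r$. The *marginal gain* of $x$ is the number of uncovered users in $A_x$. A new link can add only covered users to an audience, so we may regard the audiences as fixed.

### B. The Query Model

*Definition 1 (query of width $t$):* The server names at most $t$ candidates and a sketch size $k$. These candidates and the requester share a fresh function $h$ that maps users to independent uniform values in $[0,1]$. Each candidate returns the $k$ smallest hash values of her audience. The requester does the same for her current visible set. The server cannot evaluate $h$.

*Remark:* The last condition idealizes the one-way hash function of [1]. A server that could evaluate $h$ on user IDs could read off members of the audiences. We do not bound $k$, so a query can give the exact size of every Venn region of the sets involved.

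*Definition 2 ($(R,t)$-protocol):* An $(R,t)$-protocol links at most $m$ candidates irrevocably, in at most $R$ batches. Before each batch it may make any finite number of adaptive queries of width $t$. It may be randomized, and its computation is unrestricted. After each batch the requester learns her new visible set, as in [1, Definition 3].

### C. The Trade-off Problem

A protocol has *ratio* $\rho$ if $\mathbb E[\Delta(\mathcal M)]\ge\rho\cdot\mathrm{OPT}$ on every network.

*Problem 1:* Determine $\rho^*(m,R,t)$, the supremum of the ratios of $(R,t)$-protocols with quota $m$.

**Idea of our approach.** Both bounds follow the intuition of Example 2. The lower bound adds slightly more overlap in each layer, and uses it as slack to cancel every statistic of order at most $t$. The algorithm tracks a measure of overlap that must rise whenever a batch is wasteful, and that cannot rise for long.

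## III. Lower Bound

### A. Design of the Hard Networks

Arrange the candidates in a tree of *blocks*. A block of height $0$ consists of $m$ candidates. A block of height $j\ge1$ is the disjoint union of $K=m^3$ *children* of height $j-1$. All candidates together form one block of height $R$.

A *pattern* on a block is a subset of that block. We think of it as the set of candidates whom one user follows. For a finite nonnegative measure $\mu$ on patterns and a nonempty set $S$ of candidates, define the *moment*

$$\mu[S]=\mu\{y: y\supseteq S\}.$$

Moments are intersection sizes of audiences, and the total mass of $\mu$ bounds the size of their union.

The first lemma expresses a derivative as one large positive term plus a small correction.

*Lemma 1:* Let $X=\{i/(4t^2):1\le i\le4t^2\}$ and let $\eta\in(0,1]$ be rational. There is $\sigma\in\mathbb Q^X$ with $\sum_u|\sigma(u)|\le4t^2\eta$ such that every polynomial $P$ of degree at most $t$ with $P(0)=0$ satisfies

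$$P'(0)=\frac{P(\eta)}{\eta}+\sum_{u\in X}\sigma(u)\frac{P(u)}{u}.$$

The next lemma is the core of the construction.

*Lemma 2:* Let $\varepsilon\in(0,1)$ be rational. For every block $B$ there are numbers $Z_B[S]$, indexed by nonempty sets $S$ and equal to zero unless $S\subseteq B$, with the following properties.

1. If $B$ has height $0$ and $S\subseteq B$, then $Z_B[S]$ is $1$ for $|S|=1$ and $0$ otherwise.
2. For every child $C$ of $B$, there is a nonnegative rational measure $\Gamma_{B,C}$ on the patterns on $B$, of mass at most $70t^2/\varepsilon$, such that

$$Z_B[S]=\Gamma_{B,C}[S]+(1-\varepsilon)Z_C[S]\qquad\text{whenever }1\le|S|\le t.\tag{1}$$

*Remark:* The left side of (1) does not depend on $C$. Thus the decoy followers $\Gamma_{B,C}$ conceal which child contains the remaining followers. Their mass does not depend on the height of $B$, which prevents the cost from compounding over the layers.

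Now fix a path of blocks $B_R\supset B_{R-1}\supset\dots\supset B_0$. Choose an integer $W\ge m$ that makes all the following counts integral, for every path.

- For $1\le j\le R$ and each pattern $y$, create $W(1-\varepsilon)^{R-j}\,\Gamma_{B_j,B_{j-1}}\{y\}$ users who follow exactly the candidates in $y$. These form *layer $j$*.
- For each $x\in B_0$, create $W(1-\varepsilon)^R$ users who follow only $x$. These form *layer $0$*.

Each layer takes its IDs from its own fixed pool, and unused IDs are isolated users. The assignment of IDs in layer $j\ge1$ depends only on $B_j$ and $B_{j-1}$. The requester is isolated, and only the candidates are available. All edges have length $1$, with $D(\bar w)=1$ and $\tau=2$. Hence $A_x$ consists of $x$ and her followers.

### B. Theoretical Limit

We prove the bound for a stronger server, which we call *informed*. After each batch it is told the members of the audiences of all linked candidates. In every query it is also told the hash value of each of these members and of $r$. It can therefore compute the sketches of the requester and of all linked candidates for free.

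*Lemma 3:* Let $R\le m$. Build the network from a uniformly random path, using any $\varepsilon\in[0,1)$ and any $Z$ and $\Gamma$ that satisfy property 1 and (1), with $\varepsilon$ and $\Gamma$ rational. Then an $(R,t)$-protocol with an informed server links a member of $B_0$ with probability at most $1/m$.

*Theorem 1:* Let $m,R,t\ge1$. For every $(R,t)$-protocol, even with an informed server, there is a network with $m^{3R+1}$ candidates on which

$$\mathbb E[\Delta(\mathcal M)]\le\frac{400\,(Rt)^2}{m}\,\mathrm{OPT}.$$

For $t=1$, the factor can be replaced by $(R+2)/m$.

*Remark:* Theorem 1 needs no complexity assumption, and it applies to every estimator and every bandit strategy that the server might use. The number of followers is finite but very large, and we do not try to minimize it.

## IV. Algorithmic Framework

### A. Design of the Algorithm

Let $t\ge2$. A batch is described by a *list* $Y$ of $b$ candidates, with repetitions allowed. Let $w_u(Y)$ be the number of entries of $Y$ whose audience contains user $u$.

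The server cannot evaluate the gain of a long list, so we replace it by a polynomial. Put

$$d=\min\{\lfloor(t+1)/3\rfloor,\lfloor\sqrt b\rfloor\},\qquad\kappa=d^2/b.$$

Then $d\ge\min\{t/4,\sqrt b/2\}$, and so $1\le1/\kappa\le\max\{16b/t^2,4\}$.

*Lemma 4:* There is a polynomial $f$ of degree at most $t$, with $f(0)=0$, that has the following properties. Write $g(w)=f(w+1)-f(w)$ and $\varphi(w)=w-f(w)$. Then $g(0)=1$, $g(b)=0$, and for all integers $1\le w\le b$:

1. $0\le g(w-1)-g(w)\le16\kappa$;
2. $f(w)\le25/\kappa$ and $0\le\varphi(w)\le w$;
3. $\lambda w\le1+96(\lambda+\lambda^2/\kappa)\,\varphi(w)$ for every $\lambda\in[0,1]$.

For a set $\Omega$ of users, define

$$\Phi_\Omega(Y)=\sum_{u\in\Omega}f(w_u(Y)),\qquad E_\Omega(Y)=\sum_{u\in\Omega}\varphi(w_u(Y)).$$

The first is a surrogate for the gain, and the second measures overlap.

Both $f$ and $\varphi$ are linear combinations of $\binom w1,\dots,\binom wt$. Moreover, $\sum_{u\in\Omega}\binom{w_u(Y)}{l}$ is the sum of $|\Omega\cap A_{x_1}\cap\dots\cap A_{x_l}|$ over all choices of $l$ entries of $Y$. If $\Omega$ is the set of currently uncovered users, each of these counts comes from one query of width $t$. The server can record them all, and can then evaluate $\Phi_\Omega$ and $E_\Omega$ at any later time.

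A list is *locally optimal within $H$* if its entries lie in $H$ and replacing one entry by a member of $H$ does not improve its value.

**Algorithm 1: BatchExp**, with batch size $b\le m$ and accuracy $\gamma\in(0,1)$. The algorithm stops as soon as it has linked $\lfloor m/b\rfloor$ batches or all marginal gains are zero.

1. Let $\Omega$ be the set of uncovered users. Link a list that locally maximizes $\Phi_\Omega$ within the set of all candidates.
2. Start a *phase*. Let $\Omega$ be the set of uncovered users, and let $z$ be the largest marginal gain. Keep both fixed throughout the phase.
3. Let $H$ be the set of candidates whose current marginal gain is at least $(1-\gamma)z$. If $H$ is empty, go to step 2.
4. Link a list that locally minimizes $E_\Omega$ within $H$. Go to step 3.

*Remark:* In step 4, $E_\Omega$ still counts users who were covered earlier in the phase. This is what makes the overlaps of successive batches comparable.

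### B. Theoretical Guarantee

*Lemma 5:* If step 1 gains $G_1$, then afterwards every marginal gain is at most $25G_1/d^2$.

*Lemma 6:* Suppose that a phase with parameter $z$ links the lists $Y_1,\dots,Y_n$. Let $P_i$ be the sum of $\varphi(w_u(Y_i))$ over the users $u$ who are uncovered just before $Y_i$ is linked. Then

$$\sum_{i=1}^nP_i\le bz\,(1+16\kappa\gamma n).$$

*Remark:* A single $P_i$ can be of order $bz$. Lemma 6 says that, up to a small error, the entire phase shares one such allowance.

*Theorem 2:* There is an absolute constant $C$ such that, for all $m,R\ge1$ and $t\ge2$, some deterministic $(R,t)$-protocol has ratio at least

$$1-\frac1e-C\left(\frac{\sqrt m}{Rt}+\sqrt{\frac{\ln(2R)}{R}}\right).$$

The protocol uses sketches as large as the visible sets. For fixed $t$, it runs in time polynomial in the size of the network.

## V. Application of Our Bounds

### A. Networks of Unrestricted Size

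*Corollary 1:* For all $m,R\ge1$,

$$\rho^*(m,R,t)=\begin{cases}\Theta\big(\min\{1,\,R/m\}\big),&t=1,\\[2pt]\Theta\big(\min\{1,\,(Rt)^2/m\}\big),&t\ge2,\end{cases}$$

where the implied constants are absolute.

*Remark:* For $t\ge2$, only the product $Rt$ matters. By Theorem 2, the ratio $1-1/e$ is preserved up to any fixed loss with $O(1+\sqrt m/t)$ batches. By Theorem 1, no constant ratio is possible when $Rt=o(\sqrt m)$. In particular, allowing two candidates to share a hash function reduces the number of batches needed from $\Theta(m)$ to $\Theta(\sqrt m)$.

### B. Networks With Few Candidates

The following sample-and-prune argument, in the style of [12], shows why Theorem 1 needs many candidates.

*Theorem 3:* Let $m,N\ge2$. On networks with at most $N$ candidates, a protocol of width $1$ achieves ratio $1/34$ with $O(\log N\log m)$ batches.

*Remark:* Fix $t\ge2$ and consider networks with at most $N$ candidates and any number of other users. By Theorems 1–3, the number of batches needed for ratio $1/34$ is

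$$\Omega\Big(\min\Big\{\frac{\sqrt m}{t},\frac{\log N}{\log m}\Big\}\Big)\quad\text{and}\quad O\Big(1+\min\Big\{\frac{\sqrt m}{t},\log N\log m\Big\}\Big).$$

## VI. Related Work

**Application perspective.** The problem, the use of fresh hash functions and the requester's knowledge after linking all come from [1], which does not study restrictions on $R$ or $t$. Width measures how much a query lets the server correlate. It is not a differential privacy guarantee, and accurate cardinality sketches are known to leak membership information [14].

The closest optimization model is that of Downie, Gharesifard and Smith [5]. They allow a submodular function to be evaluated only on sets of size at most $t$, and show that no ratio above $t/m$ is possible in general. Their model has no feedback from linking, and that bound does not hold for coverage functions.

Work on adaptive complexity [7] and on distributed coverage [8] limits the rounds of queries or communication. Our queries are fully adaptive, and the scarce resource is irrevocable commitment. Batched commitment is studied for stochastic objectives in [9], with no limit on query width.

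**Methodology perspective.** Linial and Nisan [3] showed that intersections of at most $t\le\sqrt m$ out of $m$ given sets determine the size of their union only up to a factor $\Theta(m/t^2)$. Kahn, Linial and Samorodnitsky [4] sharpened the analysis for larger $t$. These results concern estimation for one fixed family. Obtaining indistinguishable distributions from a polynomial inequality by duality is standard [3], [6]. Hiding a solution in nested random layers is also standard [7], [8]. Lemma 2 uses the binomial resampling step of the Wright–Fisher model, which preserves the degrees of polynomials. Our contribution here is the recursion (1), whose cost is additive over the layers.

Algorithm 1 combines local search on an auxiliary objective [10], decreasing thresholds [11] and the classical Jackson kernel. Lemma 6 is a discrete analogue of the Pythagorean inequality for Bregman projections [15]. To our knowledge, neither the lower bound nor the algorithmic guarantee of order $(Rt)^2/m$ was known for multiple batches.

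## VII. Conclusion

In the ideal-hash model on networks of unrestricted size, $R$ batches and hash functions shared by $t\ge2$ candidates give the optimal ratio $\Theta(\min\{1,(Rt)^2/m\})$. The rounds and the hash sharing of AdaExp can thus be reduced until their product is of order $\sqrt m$, and no further. We have not determined the trade-off when the total number of users or the total sketch size is also bounded.

## Supplement: Technical Proofs

### A. Proof of Lemma 1

Let $\|\cdot\|$ be the maximum norm on $[0,1]$. Markov's inequality [13] states that $\|Q'\|\le2t^2\|Q\|$ for every polynomial $Q$ of degree at most $t$.

Every point of $[0,1]$ is within $1/(4t^2)$ of $X$. So $\|Q\|\le\max_X|Q|+\|Q\|/2$, and therefore

$$|Q(0)-Q(\eta)|\le\eta\|Q'\|\le4t^2\eta\max_X|Q|.$$

By the Hahn–Banach theorem in $\ell_\infty(X)$, there is $\sigma$ with $\sum_u|\sigma(u)|\le4t^2\eta$ and $Q(0)-Q(\eta)=\sum_u\sigma(u)Q(u)$ for all such $Q$. These conditions form a feasible linear program with rational data, so $\sigma$ can be taken rational. Apply the identity to $Q(p)=P(p)/p$. ∎

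### B. Proof of Lemma 2

Apply Lemma 1 with $\eta=\varepsilon/(32t^2)$. Choose a rational probability vector $\omega$ on $X$ with $|\sigma(u)|\le(\varepsilon/8)\omega(u)$. Put $n_u=\lfloor1/u\rfloor$ and $a(u)=\varepsilon n_u\omega(u)/2$. Since $1/(2u)\le n_u\le4t^2$,

$$\frac{2|\sigma(u)|}{u}\le a(u),\qquad\sum_ua(u)\le2\varepsilon t^2.\tag{2}$$

**Random patterns.** For each block $B$ and each $p\in[0,1]$, we define a probability distribution $\mathsf P_B(p)$ on patterns. At height $0$, it includes each candidate independently with probability $p$. At greater heights we use two auxiliary distributions.

- Under $\mathsf O_B(p)$, each child $C$ independently receives a pattern from $\mathsf P_C(p)$.
- Under $\mathsf F_B(p)$, we do the same and then erase the pattern of each child independently with probability $1/2$.

To sample from $\mathsf P_B(p)$, use $\mathsf O_B(p)$ with probability $1-\varepsilon$. Otherwise draw $u\sim\omega$ and $J\sim\mathrm{Bin}(n_u,p)$, and use $\mathsf F_B(uJ)$. Note that $0\le uJ\le1$. All probabilities are rational when $p$ is rational.

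**Degrees.** We claim that, for nonempty $S\subseteq B$, the moment $\mathsf P_B(p)[S]$ is a polynomial in $p$ of degree at most $|S|$ that vanishes at $0$.

At height $0$ the moment is $p^{|S|}$. At a greater height, suppose that $S$ meets $l$ children. Then

$$\mathsf O_B(p)[S]=\prod_{C:\,S\cap C\ne\emptyset}\mathsf P_C(p)[S\cap C],\qquad\mathsf F_B(p)[S]=2^{-l}\,\mathsf O_B(p)[S].\tag{3}$$

By induction, both have the claimed form. For $i\ge1$, the moment $\mathbb E[J^i]$ is a polynomial in $p$ of degree at most $i$ that vanishes at $0$. Hence the resampling step preserves the form, and the claim follows.

**Derivatives.** Define $Z_B[S]$ as the derivative of $\mathsf P_B(p)[S]$ at $p=0$. Property 1 is immediate.

The product in (3) has derivative zero at $0$ unless $l=1$. So the derivative of $\mathsf O_B(p)[S]$ at $0$ is $\sum_{C'}Z_{C'}[S]$, summed over the children $C'$ of $B$. Also, if $P(0)=0$, then $\mathbb E[P(uJ)]=n_uP(u)\,p+O(p^2)$ for fixed $u$. Therefore

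$$Z_B[S]=(1-\varepsilon)\sum_{C'}Z_{C'}[S]+2\sum_ua(u)\,\mathsf F_B(u)[S].\tag{4}$$

**Removing one child.** Fix a child $C$. Let $\mathsf F^0(p)$ and $\mathsf F^1(p)$ be $\mathsf F_B(p)$ conditioned on $C$ being erased and not erased, respectively. Then $2\mathsf F_B=\mathsf F^0+\mathsf F^1$.

Let $1\le|S|\le t$. The polynomial $\mathsf F^0(p)[S]$ has degree at most $t$ and vanishes at $0$. Its derivative at $0$ is $\frac12\sum_{C'\ne C}Z_{C'}[S]$. Lemma 1 gives

$$\sum_{C'\ne C}Z_{C'}[S]=\frac2\eta\,\mathsf F^0(\eta)[S]+\sum_u\frac{2\sigma(u)}{u}\,\mathsf F^0(u)[S].$$

Substituting this into (4) proves (1) with

$$\Gamma_{B,C}=\frac{2(1-\varepsilon)}{\eta}\,\mathsf F^0(\eta)+\sum_u\Big(a(u)+\frac{2(1-\varepsilon)\sigma(u)}{u}\Big)\mathsf F^0(u)+\sum_ua(u)\,\mathsf F^1(u).$$

By (2), every coefficient is nonnegative. The total mass is at most $2/\eta+3\sum_ua(u)\le70t^2/\varepsilon$. ∎

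### C. Proof of Lemma 3

Let $1\le|S|\le t$. By property 1, (1) and induction on $j$, the number of users in layers $0,\dots,j$ who follow every member of $S$ is

$$W(1-\varepsilon)^{R-j}Z_{B_j}[S].\tag{5}$$

This number does not depend on $B_{j-1},\dots,B_0$.

Call a user *exposed* if she is the requester or belongs to the audience of a linked candidate. Consider a query to a set $T$ of at most $t$ candidates. Since the hash values are independent and uniform, the distribution of the answer is determined by two kinds of data:

- the exposed users, together with the audiences of $T$ to which each of them belongs;
- for each nonempty $y\subseteq T$, the number of unexposed users who belong to the audiences of exactly the members $y$ of $T$.

Pad the protocol with empty batches so that it has exactly $R$. For $1\le\ell\le R+1$, let $\mathcal E_\ell$ be the event that the first $\ell-1$ batches avoid $B_{R-\ell+1}$. These events are decreasing, and $\mathcal E_1$ is certain.

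Fix $\ell\le R$, put $j=R-\ell+1$, and condition on $B_R,\dots,B_j$. This determines the IDs and patterns of all users in layers above $j$. Users in layers $0,\dots,j$ follow only members of $B_j$, so they stay unexposed until a member of $B_j$ is linked. By inclusion-exclusion, (5) determines how many of them have each nonempty pattern on $T$.

It follows that, up to and including the choice of the first batch that meets $B_j$, the execution has a distribution that does not depend on $B_{j-1},\dots,B_0$. Hence, given $\mathcal E_\ell$ and the $\ell$-th batch, $B_{j-1}$ is still a uniformly random child of $B_j$.

That batch meets at most $m$ of the $K$ children. So $\Pr[\mathcal E_\ell\setminus\mathcal E_{\ell+1}]\le m/K$. Summing over $\ell$, the protocol meets $B_0$ with probability at most $Rm/K\le1/m$. ∎

### D. Proof of Theorem 1

Both bounds are trivial for $R>m$, so let $R\le m$. Use Lemma 2 with $\varepsilon=1/(R+1)$, so that $(1-\varepsilon)^R\ge1/e$. Linking $B_0$ shows that $\mathrm{OPT}\ge mW/e$.

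A protocol that avoids $B_0$ gains only the linked candidates themselves and users in layers $1,\dots,R$. Its gain is then at most

$$m+70t^2R(R+1)W\le141(Rt)^2W.$$

By Lemma 3, the expectation of $\Delta(\mathcal M)/\mathrm{OPT}$ over the random path and the execution is at most $141e(Rt)^2/m+1/m\le400(Rt)^2/m$. Some fixed path therefore satisfies the bound.

For $t=1$, take $\varepsilon=0$. Let $Z_B[S]$ be $1$ if $S$ is a singleton in $B$, and $0$ otherwise. Let $\Gamma_{B,C}$ be a unit mass on the pattern $B\setminus C$. Then property 1 and (1) hold, and $\mathrm{OPT}\ge mW$. A protocol that avoids $B_0$ gains at most $m+RW\le(R+1)W$. Lemma 3 gives the factor $(R+2)/m$. ∎

### E. Proof of Lemma 4

For $x=\sin^2\alpha$ with $0\le\alpha\le\pi/2$, put

$$k(x)=\Big(\frac{\sin d\alpha}{\sin\alpha}\Big)^6.$$

The square of $\sin d\alpha/\sin\alpha$ is a polynomial of degree $d-1$ in $x$ with integer coefficients. So $k$ is a polynomial of degree $3d-3$, and $0\le k(x)\le\min\{d^6,x^{-3}\}$ on $[0,1]$.

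If $x\le1/d^2$, then $d\alpha\le\pi/2$. In that case $\sin d\alpha\ge(2/\pi)d\sin\alpha$, and so $k(x)\ge d^6/16$. Splitting the integrals at $1/d^2$ gives

$$\frac{d^4}{16}\le I:=\int_0^1k(x)\,dx\le\frac32d^4,\qquad\int_0^1xk(x)\,dx\le\frac32d^2.$$

Define

$$g(v)=\frac1I\int_{v/b}^1k(x)\,dx,\qquad f(w)=\sum_{v=0}^{w-1}g(v).$$

Then $g(0)=1$, $g(b)=0$, and $f$ is a polynomial of degree $3d-1\le t$ with $f(0)=0$.

*Property 1.* We have $0\le g(w-1)-g(w)\le d^6/(bI)\le16\kappa$.

*Property 2.* Since $0\le g\le1$ on $[0,b]$, we have $0\le\varphi(w)\le w$. Since $g$ is nonincreasing there,

$$f(w)\le1+\int_0^bg(v)\,dv=1+\frac bI\int_0^1xk(x)\,dx\le1+\frac{24}\kappa\le\frac{25}\kappa.$$

*Property 3.* We may assume that $\lambda w>1$, so that $w\ge2$. The lower bound on $k$ gives $1-g(v)\ge\min\{1,\kappa v\}/24$ for $0\le v\le b$. For $v\le w$ we also have $\min\{1,\kappa v\}\ge(v/w)\min\{1,\kappa w\}$. Hence

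$$\varphi(w)=\sum_{v=1}^{w-1}\big(1-g(v)\big)\ge\frac{w-1}{48}\min\{1,\kappa w\}\ge\frac w{96}\min\Big\{1,\frac\kappa\lambda\Big\}.$$

Thus $\lambda w\le96\max\{\lambda,\lambda^2/\kappa\}\,\varphi(w)$. ∎

### F. Proof of Lemma 5

Let $Y$ be the list of step 1, and write $w_u=w_u(Y)$. All sums are over users in $\Omega$.

Removing an entry $x'$ lowers $\Phi_\Omega$ by $\sum_{u\in A_{x'}}g(w_u-1)$. Since $g$ is nonincreasing, inserting a candidate $x$ afterwards raises it by at least $\sum_{u\in A_x}g(w_u)$. By local optimality, the second sum is at most the first. Averaging over the $b$ entries gives

$$\sum_{u\in A_x}g(w_u)\le\frac1b\sum_{u:\,w_u\ge1}w_u\,g(w_u-1)\le\frac{\Phi_\Omega(Y)}b\le\frac{25G_1}{\kappa b}=\frac{25G_1}{d^2}.$$

Since $g(0)=1$ and $g\ge0$, the left side is at least the marginal gain of $x$ after step 1. ∎

### G. Proof of Lemma 6

Put $\psi(w)=\varphi(w+1)-\varphi(w)=1-g(w)$. This function is nondecreasing on $\{0,\dots,b\}$, and $\psi(0)=0$. Fix $i<n$, and write $w_u=w_u(Y_i)$ and $w'_u=w_u(Y_{i+1})$. All sums are over users in $\Omega$, and $w\,\psi(w-1)$ means $0$ when $w=0$.

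The set $H$ only shrinks during a phase. So every entry $x$ of $Y_{i+1}$ was an allowed replacement for every entry $x'$ of $Y_i$. As in Lemma 5, local optimality gives

$$\sum_{u\in A_x}\psi(w_u)\ge\sum_{u\in A_{x'}}\psi(w_u-1).$$

Pair the entries of the two lists and add these inequalities. This yields $\sum_u[w'_u\psi(w_u)-w_u\psi(w_u-1)]\ge0$. Consequently,

$$E_\Omega(Y_{i+1})-E_\Omega(Y_i)\ge\sum_uT_u,\qquad T_u:=\varphi(w'_u)-\varphi(w_u)-w'_u\psi(w_u)+w_u\psi(w_u-1).$$

If $w_u=0$, then $T_u=\varphi(w'_u)\ge0$. Every user who is uncovered just before $Y_{i+1}$ is linked has $w_u=0$. So these terms sum to at least $P_{i+1}$.

If $w_u\ge1$, convexity gives $\varphi(w'_u)\ge\varphi(w_u)+(w'_u-w_u)\psi(w_u-1)$. Therefore

$$T_u\ge-w'_u\big(\psi(w_u)-\psi(w_u-1)\big)\ge-16\kappa w'_u.$$

Such a user is covered before $Y_{i+1}$ is chosen. Each entry of $Y_{i+1}$ has at most $z$ audience members in $\Omega$, and at least $(1-\gamma)z$ of them are uncovered. Hence the values $w'_u$ of these users sum to at most $\gamma bz$.

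Combining the two cases,

$$P_{i+1}\le E_\Omega(Y_{i+1})-E_\Omega(Y_i)+16\kappa\gamma bz.$$

Finally, $P_1=E_\Omega(Y_1)$ and $E_\Omega(Y_n)\le\sum_uw_u(Y_n)\le bz$. Summing over $i$ proves the lemma. ∎

### H. Proof of Theorem 2

If $R\ge m$, ordinary greedy selection with one link per batch has ratio $1-1/e$. So let $R<m$, and put

$$\gamma=\sqrt{\frac m{(Rt)^2}+\frac{\ln(2R)}R}.$$

For large enough $C$, the claim is vacuous if $\gamma>1/2$. So assume that $\gamma\le1/2$, which forces $R\ge4$. Run Algorithm 1 with $b=\lceil m/R\rceil\le2m/R$. It links at most $R'=\lfloor m/b\rfloor\le R$ batches and at most $m$ candidates. If it stops early, its gain is optimal. So assume that it links $R'$ batches and that $\mathrm{OPT}>0$.

**One batch.** Let $G_s$ be the total gain after $s$ batches. Put $\theta=\mathrm{OPT}/m$ and $\theta_s=(\mathrm{OPT}-G_{s-1})/m$.

Suppose that batch $s\ge2$ belongs to a phase with parameter $z$. Some member of an optimal solution has marginal gain at least $\theta_s$, so $\theta_s\le z$. Thus

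$$\lambda:=\theta_s/z\le\bar\lambda:=\min\{1,\theta/z\}.$$

Sum property 3 of Lemma 4 over the users newly covered by batch $s$. Their multiplicities $w_u$ add up to at least $(1-\gamma)bz$. Writing $P_s$ for the quantity of Lemma 6 that belongs to this batch, we get

$$G_s-G_{s-1}\ge(1-\gamma)b\,\theta_s-e_s,\qquad e_s:=96(\bar\lambda+\bar\lambda^2/\kappa)P_s\ge0.\tag{6}$$

**One phase.** Apply Lemma 6, and use $\kappa,\bar\lambda\le1$ and $\bar\lambda z=\min\{\theta,z\}$. The errors $e_s$ in a phase with $n$ batches sum to at most

$$96b\Big(\min\{\theta,z\}+\frac\theta\kappa\min\Big\{\frac z\theta,\frac\theta z\Big\}\Big)+3072\,\gamma\,nb\,\theta.$$

**All phases.** From one phase to the next, $z$ falls by a factor of at least $1/(1-\gamma)$. By Lemma 5, the first phase has $z/\theta\le25m/d^2\le25R/\kappa$. Summing geometric series over the phases gives

$$\sum\min\Big\{\frac z\theta,\frac\theta z\Big\}\le\frac2\gamma,\qquad\sum\min\{\theta,z\}\le\frac\theta\gamma\Big(2+\ln\frac{25R}\kappa\Big).$$

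Moreover, $\sum nb\le m$, $b\theta\le2\,\mathrm{OPT}/R$ and $\ln(1/\kappa)\le1/\kappa\le4+32m/(Rt^2)$. Hence

$$\sum_se_s=O\Big(\gamma+\frac1\gamma\Big(\frac{\ln(2R)}R+\frac m{(Rt)^2}\Big)\Big)\mathrm{OPT}=O(\gamma)\,\mathrm{OPT}.$$

Inequality (6) can be written as

$$\mathrm{OPT}-G_s\le\Big(1-\frac{(1-\gamma)b}m\Big)(\mathrm{OPT}-G_{s-1})+e_s.$$

Since $(R'-1)b/m\ge1-4/R$, iterating over $s=2,\dots,R'$ gives

$$\mathrm{OPT}-G_{R'}\le e^{-(1-\gamma)(1-4/R)}\,\mathrm{OPT}+\sum_se_s\le\big(1/e+O(\gamma)\big)\mathrm{OPT}.$$

This proves the ratio.

**Running time.** Let $t$ be fixed, and let $U$ be the number of users. The values of $\Phi_\Omega$ and $E_\Omega$ lie in $[0,bU]$. They are rational with a common denominator of size $O(b^{t-1})$. So each local search ends after $O(b^tU)$ improvements. Each evaluation uses $O(b^t)$ recorded counts, and each phase records $O(U^t)$ counts. ∎

### I. Proof of Corollary 1

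The upper bounds on $\rho^*$ follow from Theorem 1.

For $t=1$, make $n=\min\{R,m\}$ greedy links, one per batch. The ratio is at least $1-(1-1/m)^n\ge n/(2m)$.

Now let $t\ge2$. Run only step 1 of Algorithm 1, with $b=m$. Lemma 5 gives $\mathrm{OPT}\le G_1+25mG_1/d^2$. The ratio is therefore at least $d^2/(26m)=\Omega(\min\{1,t^2/m\})$. This settles the case where $R$ is at most any given absolute constant.

By Theorem 2, there is an absolute constant $c>0$ such that, for all sufficiently large $R$, ratio $1/2$ is attainable for every quota up to $c(Rt)^2$. We may also assume that $c(Rt)^2\ge1$. Use the quota $m'=\min\{m,\lfloor c(Rt)^2\rfloor\}$. A random set of $m'$ members of an optimal solution has expected gain at least $(m'/m)\,\mathrm{OPT}$. So the ratio is at least $m'/(2m)=\Omega(\min\{1,(Rt)^2/m\})$. ∎

### J. Proof of Theorem 3

Let $L=\lceil(\log_2N+1)(\log_2m+3)\rceil$ and $R=2L$. If $R\ge m$, use greedy selection. Otherwise let $b=\lfloor m/R\rfloor$, so that $bL\ge m/4$.

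Before each batch, let $z$ be the largest power of two that does not exceed the largest marginal gain. Let $H$ be the set of candidates with marginal gain at least $z$. Link $b$ independent uniform samples from $H$. Stop if all marginal gains are zero.

Let $H'\subseteq H$ be the set of candidates whose marginal gain is still at least $z$ after the batch. Call the batch *slow* if $|H'|>|H|/2$. Condition on the earlier batches and add the samples one at a time. Marginal gains only decrease, so each sample gains at least $z\,\mathbb E|H'|/|H|$ in expectation. Hence the batch gains at least $(bz/2)\Pr[\text{slow}]$ in expectation.

Call a batch *live* if $z\ge\mathrm{OPT}/(4m)$. Live batches use at most $\log_2m+3$ values of $z$. For each value, at most $\log_2N+1$ batches are not slow. So if all $R$ batches take place and are live, at least $L$ of them are slow. Let $q$ be the probability of this event. Then

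$$\mathbb E[\Delta(\mathcal M)]\ge\frac{b\,\mathrm{OPT}}{8m}\,Lq\ge\frac q{32}\,\mathrm{OPT}.$$

If the event fails, then at some point all marginal gains are below $\mathrm{OPT}/(2m)$, so the gain already exceeds $\mathrm{OPT}/2$. Thus $\mathbb E[\Delta(\mathcal M)]\ge(1-q)\,\mathrm{OPT}/2$ as well. The two bounds together give $\mathbb E[\Delta(\mathcal M)]\ge\mathrm{OPT}/34$. ∎
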